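# Minimax bias of functional location estimators based on $m$ points per curve

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The functional median is defined through complete curves, but in practice each curve is measured at $m$ points. We find the smallest maximum bias that a location estimator can then have, when a proportion $\varepsilon$ of the curves are outliers and the measurement times are drawn uniformly, independently of the curves. For Gaussian processes with leading eigenvalue at most $\lambda$ and total variance at most $\tau$, and for $\varepsilon$ bounded away from $1/2$, it is of order $\varepsilon(\lambda^{1/2}+\tau^{1/2}/m)$. The divisor would be $m^{1/2}$ if the outliers were arbitrary vectors of measurements rather than curves. If the regular curves differ only by errors with known density and finite Fisher information $I$, and outliers may have their own error distributions, the minimax bias is asymptotic to $\arcsin\{\varepsilon/(1-\varepsilon)\}/(mI^{1/2})$ as $m\to\infty$. These results concern infinitely many curves. With $n$ curves, fixed $\varepsilon$, a Hölder mean, bounded variance and $m$ below a suitable power of $n$, the divisor becomes $\{m\min(m,\log n)\}^{1/2}$.

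*Some key words:* Contamination neighbourhood; Fisher information; Functional median; Maximum bias; Sparse functional data.

## 1. INTRODUCTION

Gervini (2008) recommends the functional median on two grounds. Its maximum bias under contamination by atypical curves is finite for every $\varepsilon<1/2$, and it can be computed from raw measurements without smoothing. The first property is established for complete curves, and the second for a fixed sample as the number $m$ of measurements per curve grows. Putting the two together raises a question: how much protection against atypical curves do $m$ measurements per curve allow?

The two extreme cases are understood. When $m=1$, the pointwise median of a Gaussian process has maximum bias of order $\varepsilon\tau^{1/2}$, where $\tau$ is the total variance, and it is optimal at each point (Huber, 1964). With complete observations, Tukey's median achieves the order $\varepsilon\lambda_1^{1/2}$, where $\lambda_1$ is the leading eigenvalue (Chen et al., 2018), while the spatial median does not (Lai et al., 2016). Convergence rates for robust estimators based on discretely sampled curves have been obtained by Kalogridis & Van Aelst (2023), Shao & Yao (2023) and Kalogridis et al. (2026), but we know of no result on the smallest attainable bias. The closest work is that of Qiao & Valiant (2018), who estimate a discrete distribution from batches of $m$ observations when a proportion $\varepsilon$ of the batches are arbitrary. Their optimal error, of order $\varepsilon/m^{1/2}$, suggests that the answer to our question is $\varepsilon(\lambda_1+\tau/m)^{1/2}$.

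We show that the answer is $\varepsilon(\lambda_1+\tau/m^2)^{1/2}$ instead. An outlying curve, however wild, is still a curve, so its measurements at random times are conditionally independent. This fact alone is worth a factor $m^{1/2}$. When measurement error is the only source of variation we also find the limit of the whole minimax bias curve, with its constant.

Two ideas are borrowed. The unitary operator behind our estimator, and its approximate eigenvector, come from the quantum mean-estimation algorithm of Kothari & O'Donnell (2023); that such algorithms yield bounded polynomials was observed by Beals et al. (2001). The contrast between $1/m$ and $m^{-1/2}$ also occurs in the estimation of binomial mixing distributions (Tian et al., 2017; Vinayak et al., 2019), and our lower bounds use moment matching, as theirs do. No quantum computation is involved here. All proofs are in the Appendix.

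## 2. CONTAMINATION OF THE RAW DATA

Let $X$ be a measurable process in $L^2[0,1]$ with centre $\mu$. Under the central model $P_0$, the record of one subject is
$$
(t_j,x_j),\qquad x_j=X(t_j)+e_j\qquad(j=1,\ldots,m), \tag{1}
$$
where the $t_j$ are uniform on $[0,1]$, the errors $e_j$ are identically distributed, and $X$, the $t_j$ and the $e_j$ are all independent. The errors may be zero.

An outlying subject may have any trajectory and any error distribution. Formally, a subject is a measurable family $(F_t)$ of distributions on $\mathbb R$. Given the subject, the pairs $(t_j,x_j)$ are independent, with $t_j$ uniform and $x_j\sim F_{t_j}$. For a population $Q$ of subjects, let $Q^{(m)}$ be the distribution of the record, and put
$$
\mathcal N_\varepsilon(P_0)=\{(1-\varepsilon)P_0^{(m)}+\varepsilon Q^{(m)}:\ Q\text{ any population}\}.
$$
Without measurement errors, $Q$ is a distribution on $L^2[0,1]$, and we recover the neighbourhood of Gervini (2008, § 5) as seen through $m$ points.

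For comparison, let $\bar{\mathcal N}_\varepsilon(P_0)$ be the larger neighbourhood in which $Q^{(m)}$ is replaced by any distribution of records with independent uniform times. It describes outliers that are produced after the times have been drawn.

Until § 6, an estimator is a map $M'$ from distributions $H$ of the record to $L^2[0,1]$. Its maximum bias, and the minimax bias over a class $\mathcal P$ of central models, are
$$
B_{M'}(\varepsilon)=\sup_{H\in\mathcal N_\varepsilon(P_0)}\|M'(H)-\mu\|,\qquad
b_m(\varepsilon)=\inf_{M'}\sup_{P_0\in\mathcal P}B_{M'}(\varepsilon).
$$
We write $\bar b_m(\varepsilon)$ when $\bar{\mathcal N}_\varepsilon$ is used instead. Throughout, $0<\varepsilon<1/2$ and $\eta=\varepsilon/(1-\varepsilon)$.

## 3. THE ESTIMATOR

Robust estimators are usually built from bounded scores. Under $\mathcal N_\varepsilon$ it is enough that the score have bounded conditional expectation given the subject, which is a much weaker requirement. For example, let $y_1,y_2,y_3$ be independent signs with mean $z$. The expectation of their majority vote has slope $3/2$ at $z=0$. The score $y_1+y_2+y_3-4y_1y_2y_3$ can be as large as 5, but its expectation $3z-4z^3$ stays in $[-1,1]$ and has slope 3.

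To extend this to real observations, let $d(y)=(1+\mathrm iy)/(1-\mathrm iy)$ and define
$$
\kappa_k(y_1,\ldots,y_k)=\operatorname{Im}\sum_{j=1}^k(-1)^{k-j}2^{j-1}\sum_{k_1+\cdots+k_j=k}d(y_1)^{k_1}\cdots d(y_j)^{k_j}, \tag{2}
$$
where the inner sum is over positive integers. The score is odd and $|\kappa_k|\le3^{k-1}$. Let $\psi_k(G)$ be its expectation when $y_1,\ldots,y_k$ are independent with distribution $G$. Lemma A1 shows that $|\psi_k(G)|\le1$ for every $G$, and yet $\psi_k$ responds to shifts with slope close to $2k$ when $G$ is concentrated near zero.

Fix $1\le k\le m$ and take $k$ disjoint blocks of $l=\lfloor m/k\rfloor$ measurements. For a candidate centre $\theta\in L^2[0,1]$, a function $v$ with $\|v\|=1$ and a scale $q>0$, let $y_1,\ldots,y_k$ be the block averages of
$$
\frac{x_j-\theta(t_j)}{kq\,v(t_j)}.
$$
Define
$$
\Psi_H(\theta,v,q)=E_H\Big\{\kappa_k(y_1,\ldots,y_k)\prod_{j=1}^mv(t_j)^2\Big\},\qquad
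D_H(\theta)=\sup_{v,q}|\Psi_H(\theta,v,q)|. \tag{3}
$$
The product changes the density of the times to $v^2$, so zeros of $v$ play no role.

The estimator $M_k(H)$ minimizes $D_H$. More precisely, it is any weak cluster point of a minimizing sequence, or zero if there is none. As with Tukey's median, the criterion is the largest imbalance of the data about $\theta$ over all directions.

THEOREM 1. *Suppose that $X-\mu$ and the errors are symmetrically distributed about zero, and that the errors have variance $\sigma^2<\infty$. Let $W=(\|X-\mu\|^2+\sigma^2)^{1/2}$, and let $s>0$ satisfy*
$$
\operatorname{pr}\{|\langle X-\mu,v\rangle|+W/(km)^{1/2}>s\}\le1/20
$$
*whenever $\|v\|=1$. Then $B_{M_k}(\varepsilon)<\infty$ for $\varepsilon<1/3$, and*
$$
B_{M_k}(\varepsilon)\le C\varepsilon s\qquad(\varepsilon\le1/4),
$$
*where $C$ is an absolute constant. For $k=1$ the same conclusions hold over $\bar{\mathcal N}_\varepsilon(P_0)$.*

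No moment of $X$ is required, so the theorem covers the finite-component model (8) of Gervini (2008), however heavy its tails. The estimator uses neither $s$ nor $\varepsilon$, and $\mu$ need not be smooth. The bound is best for $k=m$. Smaller values of $k$ will be needed in § 6.

## 4. MINIMAX BIAS FOR GAUSSIAN PROCESSES

For $0<\lambda\le\tau$, let $\mathcal G(\lambda,\tau)$ be the class of models (1) in which $X$ is Gaussian with arbitrary mean and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the errors are $N(0,\sigma^2)$ with $\sigma\ge0$, and
$$
\lambda_1\le\lambda,\qquad \sum_j\lambda_j+\sigma^2\le\tau .
$$

THEOREM 2. *There is an absolute constant $C$ such that, over $\mathcal G(\lambda,\tau)$, for all $m\ge1$ and $\varepsilon<1/2$,*
$$
\frac\varepsilon2\Big(\lambda^{1/2}+\frac{\tau^{1/2}}m\Big)\le b_m(\varepsilon)\le\frac{C\varepsilon}{1-2\varepsilon}\Big(\lambda^{1/2}+\frac{\tau^{1/2}}m\Big),
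$$
$$
\frac\varepsilon2\Big(\lambda^{1/2}+\frac{\tau^{1/2}}{m^{1/2}}\Big)\le\bar b_m(\varepsilon)\le\frac{C\varepsilon}{1-2\varepsilon}\Big(\lambda^{1/2}+\frac{\tau^{1/2}}{m^{1/2}}\Big).
$$
*For $\varepsilon\le1/4$ the upper bounds are attained by $M_m$ and $M_1$, respectively. The lower bound for $b_m$ holds even if no subject, regular or outlying, has measurement errors.*

Thus the complete-data order $\varepsilon\lambda^{1/2}$ is reached once $m$ is comparable to the square root of the effective dimension $\tau/\lambda$. If the outliers are arbitrary records, $m$ must be comparable to the effective dimension itself.

The estimators in current use do not achieve this. The location functionals of Kalogridis & Van Aelst (2023) and Shao & Yao (2023) depend only on pointwise distributions, so they are subject to the lower bound for $m=1$ however many points are observed. The functional median $M$, computed from complete and error-free Gaussian curves with $\sum_j\lambda_j>2\lambda_1$, satisfies
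$$
B_M(\varepsilon)\ge\frac\eta2\Big(\sum_j\lambda_j-2\lambda_1\Big)^{1/2}, \tag{4}
$$
a functional version of an observation of Lai et al. (2016). If $\sigma=0$, $\tau=\sum_j\lambda_j\ge4\lambda_1$ and $\varepsilon\le1/4$, it follows that
$$
B_{M_m}(\varepsilon)/B_M(\varepsilon)\le C\{m^{-1}+(\lambda_1/\tau)^{1/2}\}.
$$
Hence, for Gaussian processes of large effective dimension, a fixed number of points per curve gives a smaller maximum bias than the median obtains from the entire curves.

## 5. AN INFORMATION BOUND FOR THE BIAS

We now determine the constant in the term of order $1/m$. Let the errors have a known, absolutely continuous density $f$ with $I=\int(f')^2/f<\infty$. Let the distribution of $X-\mu$ be known too, so that $\mathcal P$ is indexed by $\mu\in L^2[0,1]$. Symmetry is not needed.

THEOREM 3. (i) *For every distribution of $X-\mu$, every $m\ge1$ and every $\varepsilon<1/2$,*
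$$
b_m(\varepsilon)\ge\frac1{mI^{1/2}}\arcsin\Big(\frac\varepsilon{1-\varepsilon}\Big).
$$
(ii) *If $X=\mu$ almost surely, then for every $\varepsilon<1/2$*
$$
\lim_{m\to\infty}m\,b_m(\varepsilon)=\frac1{I^{1/2}}\arcsin\Big(\frac\varepsilon{1-\varepsilon}\Big).
$$
*The same limit holds when bias is measured in the essential supremum norm.*

Part (i) has the form of a Cramér–Rao inequality, with $m$ in place of $m^{1/2}$. Its infinitesimal version is a Bernstein inequality for polynomials on a simplex, of the kind studied by Baran (1992).

The result should be compared with the classical one. For $N(0,\sigma^2)$ errors, the argument of Huber (1964) gives
$$
\bar b_m(\varepsilon)\ge\sigma m^{-1/2}\,\Phi^{-1}\{(1+\eta)/2\},
$$
where $\Phi$ is the standard Normal distribution function. Requiring the outliers to be subjects changes both the rate and the shape of this curve. In particular, the limit in (ii) stays bounded as $\varepsilon\to1/2$.

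## 6. FINITE SAMPLES

The bound on the score (2) is exponential in $k$, so the gain over $m^{-1/2}$ might require many curves. The next theorem shows that this is so for every estimator, and that $k$ should be of order $\min(m,\log n)$.

Fix $\alpha\in(0,1]$. For $0\le\lambda\le1$, let $\mathcal H(\lambda)$ be the class of models (1) with $N(0,1)$ errors and Gaussian $X$ such that $\lambda_1\le\lambda$ and, for all $t$ and $t'$,
$$
\operatorname{var}\{X(t)\}\le1,\qquad|\mu(t)|\le1,\qquad|\mu(t)-\mu(t')|\le|t-t'|^\alpha .
$$

THEOREM 4. *Fix $\varepsilon\in(0,1/2)$, and let $n\ge3$ and $1\le m\le n^\alpha/\log n$. For estimators $\hat\mu$ based on $n$ independent records from $H$,*
$$
\inf_{\hat\mu}\ \sup_{P_0\in\mathcal H(\lambda)}\ \sup_{H\in\mathcal N_\varepsilon(P_0)}E\|\hat\mu-\mu\|\ \asymp\ \lambda^{1/2}+\{m\min(m,\log n)\}^{-1/2},
$$
*with constants that depend only on $\varepsilon$ and $\alpha$.*

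The full gain is therefore available in sparse designs, $m=O(\log n)$, and a factor $(\log n)^{1/2}$ remains in denser ones. A similar logarithm appears in Vinayak et al. (2019), and in the scalar problem of Kotekal & Gao (2024), where the outliers must carry the same Normal errors as the other observations.

These results describe what is possible rather than a finished method. The constant in Theorem 1 is large, and we have no efficient algorithm for minimizing (3). The gain matters when noise or rough components account for most of the variance, and Theorem 2 shows that it is lost if outliers can adapt to the measurement times.

## APPENDIX

### Technical details

*Properties of the score.* For a distribution $G$ on $\mathbb R$, let $G+u$ be its translate by $u$. Write $\langle g,h\rangle_G=\int\bar gh\,dG$ on complex $L^2(G)$. When $G$ has a finite second moment, let $\bar y$ be its mean and put
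$$
\Delta(G)=k|\bar y|+\|y\|_G .
$$
Let $u_k=\tan\{\pi/(4k)\}$, and note that $u_k\le1/k$.

LEMMA A1. *For every $G$ we have $|\psi_k(G)|\le1$ and $|\partial\psi_k(G+u)/\partial u|\le2k$. If $G$ has a finite second moment, then*
$$
\partial\psi_k(G+u)/\partial u\,\big|_{u=0}\ge2k\{1-5\Delta(G)\}, \tag{A1}
$$
$$
\psi_k(G+u_k)\ge1-7\Delta(G). \tag{A2}
$$

*Proof.* Following Kothari & O'Donnell (2023), define on $L^2(G)$
$$
(Ug)(y)=2\int d(z)g(z)\,G(dz)-d(y)g(y).
$$
This is multiplication by the unimodular function $d$ followed by reflection about the constants, so $U$ is unitary. Put $\chi_k(G)=\langle1,U^k1\rangle_G$. The last of the $k$ reflections does not change the integral. Expanding each of the others as twice the integral minus the identity gives the expectation of the sum in (2). Hence $\psi_k=\operatorname{Im}\chi_k$ and $|\psi_k|\le1$.

Let $h(y)=1/(1+y^2)$. Since $d'=2\mathrm ihd$ and $d''$ is bounded, we may replace $d(y)$ by $d(y+u)$ and differentiate in operator norm. This gives
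$$
\partial\psi_k(G+u)/\partial u\,\big|_{u=0}=2\sum_{j=0}^{k-1}\operatorname{Re}\langle U^{j-k}1,\,hU^j1\rangle_G ,
$$
which is at most $2k$ in absolute value for every $G$.

For $w(y)=1-\mathrm iy$, direct calculation gives
$$
Uw=w+2\mathrm i\bar y. \tag{A3}
$$
Therefore $\|U^j1-1\|_G\le2|j||\bar y|+2\|y\|_G$ for every integer $j$. Each inner product in the sum above is thus within $2k|\bar y|+4\|y\|_G$ of $\int h\,dG$, which is at least $1-\|y\|_G/2$. This proves (A1).

Next let $\varsigma$ be the standard deviation of $G$, and put $\zeta=d(\bar y)$ and $\tilde w=w/(1-\mathrm i\bar y)$. Then $\int\tilde w\,dG=1$ and $\|\tilde w-1\|_G\le\varsigma$. By (A3), $U\tilde w-\zeta\tilde w=(\zeta-1)(1-\tilde w)$, whose norm is at most $2|\bar y|\varsigma$. Telescoping gives
$$
|\chi_k(G)-d(\bar y)^k|\le(1+2k|\bar y|)\varsigma .
$$
Apply this to $G+u_k$, and use $d(u_k)^k=\mathrm i$ and $|d'|\le2$. If $\Delta=\Delta(G)\le1$, we obtain $|\chi_k(G+u_k)-\mathrm i|\le(3+2\Delta)\Delta+2\Delta\le7\Delta$. If $\Delta>1$, (A2) is trivial. $\square$

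*Proof of Theorem 1.* Given any subject, and with the times drawn from the density $v^2$, the block averages are independent and identically distributed. By Lemma A1, every $H\in\mathcal N_\varepsilon(P_0)$ therefore satisfies
$$
|\Psi_H-(1-\varepsilon)\Psi_0|\le\varepsilon, \tag{A4}
$$
where $\Psi_0$ corresponds to $P_0^{(m)}$. For $k=1$ this also holds on $\bar{\mathcal N}_\varepsilon(P_0)$, because $|\kappa_1|\le1$.

By symmetry $\Psi_0(\mu,v,q)=0$, so $D_H(\mu)\le\varepsilon$. Along a minimizing sequence of centres $\theta$, it follows that
$$
\sup_{v,q}\Psi_0(\theta,v,q)\le2\eta+o(1). \tag{A5}
$$

Write $\mu-\theta=rv$ with $r>0$ and $\|v\|=1$. Given $X$, and with $t$ drawn from $v^2$, the variable $\{x-\mu(t)\}/v(t)$ has mean $\langle X-\mu,v\rangle$ and second moment at most $W^2$. Let $G$ be the conditional distribution of a block average of these variables, divided by $kq$. Since $kl\ge m/2$,
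$$
\Delta(G)\le S/q,\qquad S=2\{|\langle X-\mu,v\rangle|+W/(km)^{1/2}\}. \tag{A6}
$$
Moreover, $\Psi_0(\theta,v,q)=E\psi_k\{G+r/(kq)\}$ and $E\psi_k(G)=0$.

First take $q=40\max(s,r)$. On the event $S\le2s$ we have $\Delta(G+u)\le(S+2r)/q\le1/10$ for $0\le u\le r/(kq)$. By (A1), the derivative of $\psi_k(G+u)$ is then at least $k$. Off this event it is at least $-2k$. Hence
$$
\Psi_0(\theta,v,q)\ge0.85\,r/q\ge\min(r/s,1)/50. \tag{A7}
$$
Next take $q=r/(ku_k)\ge r$. By (A2),
$$
\Psi_0(\theta,v,q)\ge1-E\min(2,7S/r)\ge0.9-14s/r. \tag{A8}
$$

Since $S\le4W$, the middle term in (A8) tends to 1 as $r\to\infty$, uniformly in $v$. If $\varepsilon<1/3$, then $2\eta<1$, and (A5) bounds $\limsup r$ uniformly in $H$. If $\varepsilon\le1/4$, then (A5) and (A8) give $\limsup r\le60s$. If $\eta<1/100$, then (A5) and (A7) give $\limsup r\le100\eta s$. Thus $\limsup r\le6000\eta s$ for all $\varepsilon\le1/4$. A bounded sequence has weak cluster points, and these obey the same bounds by weak lower semicontinuity of the norm. $\square$

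*Least favourable contaminations.* Let $f$ be as in § 5 and put $f_r(x)=f(x-r)$.

LEMMA A2. *Let $K$ be an integer with $1\le K\le m$, and let $0<r\le\arcsin(\eta)/(KI^{1/2})$. There are probability densities $p_\omega$, indexed by the circle, and probability measures $\nu_+$ and $\nu_-$ on the circle, such that the two densities*
$$
(1-\varepsilon)f_{\pm r}^{\otimes m}+\varepsilon\int p_\omega^{\otimes m}\,\nu_\pm(d\omega)
$$
*are within $4(m-K)\exp\{-K^2/(2m)\}$ of each other in $L^1(\mathbb R^m)$. In particular, they coincide if $K=m$.*

*Proof.* The path $u\mapsto f_u^{1/2}$ lies on the unit sphere of $L^2(\mathbb R)$ and has speed $I^{1/2}/2$. The angle $\omega_0$ between $f_{-r}^{1/2}$ and $f_r^{1/2}$ is therefore at most $rI^{1/2}$.

Let $g_1$ and $g_2$ be the normalized versions of $f_r^{1/2}+f_{-r}^{1/2}$ and $f_r^{1/2}-f_{-r}^{1/2}$, which are orthogonal. Define
$$
p_\omega=\{g_1\cos(\omega/2)+g_2\sin(\omega/2)\}^2 .
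$$
This is a probability density for each real $\omega$ and a trigonometric polynomial of degree one in $\omega$. Also $p_{\pm\omega_0}=f_{\pm r}$.

The Bernstein–Szegő inequality states that a real trigonometric polynomial $R$ of degree at most $K$ with $|R|\le1$ satisfies $(R')^2+K^2R^2\le K^2$ (Borwein & Erdélyi, 1995, Theorem 5.1.3). Thus $\arcsin R$ is $K$-Lipschitz, and
$$
|R(\omega_0)-R(-\omega_0)|\le2\sin(K\omega_0)\le2\eta .
$$
By the Hahn–Banach and Riesz theorems, the functional $R\mapsto R(\omega_0)-R(-\omega_0)$ on these polynomials is represented by a signed measure of norm at most $2\eta$. That measure has total mass zero, so it can be written as $\eta(\nu_--\nu_+)$ for probability measures $\nu_\pm$. Consequently
$$
\Gamma=(1-\varepsilon)(\delta_{\omega_0}-\delta_{-\omega_0})+\varepsilon(\nu_+-\nu_-)
$$
has norm at most 2 and annihilates $e^{\mathrm ij\omega}$ for $|j|\le K$.

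Write $p_\omega^{\otimes m}=\sum_{|j|\le m}c_je^{\mathrm ij\omega}$, with $c_j\in L^1(\mathbb R^m)$. For real $u$ we have $\int|p_{\omega+\mathrm iu}|=\cosh u\le e^{u^2/2}$. Computing $c_j$ along the line with imaginary part $u=-j/m$ gives $\|c_j\|_1\le\exp\{-j^2/(2m)\}$. The difference of the two densities is $\int p_\omega^{\otimes m}\,\Gamma(d\omega)$, and only the $2(m-K)$ terms with $|j|>K$ contribute to it. $\square$

*Proof of Theorem 2.* Put $a=\lambda^{1/2}+\{\tau/(km)\}^{1/2}$, with $k=m$ for $b_m$ and $k=1$ for $\bar b_m$. Then $E(S)\le2a$, so Theorem 1 applies with $s=20a$. This gives the upper bounds for $\varepsilon\le1/4$.

For larger $\varepsilon$, suppose that $H$ lies in the neighbourhoods of two models in $\mathcal G(\lambda,\tau)$ with means $\theta\pm rv$. By (A8) and the oddness of $\kappa_k$, their values of $\Psi_0\{\theta,v,r/(ku_k)\}$ differ by at least $2(1-14a/r)$. By (A4), they differ by at most $2\eta$. Hence $r\le14a/(1-2\varepsilon)$. Reporting the mean of any model compatible with $H$ gives bias at most $28a/(1-2\varepsilon)$.

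For the lower bounds, observe that the minimax bias is at least $r$ whenever two models with means $2r$ apart have intersecting neighbourhoods. We also use the classical fact that two distributions within total variation distance $\eta$ have a common $\varepsilon$-contamination: add to each the positive part of the other's excess over it, and complete both with the same remaining mass. The total variation distance between $N(r,1)$ and $N(-r,1)$ is at most $r$.

Take $\sigma=0$. Constant curves with level $N(\pm r,\lambda)$, where $r=\eta\lambda^{1/2}$, show that $\bar b_m\ge b_m\ge\eta\lambda^{1/2}$.

Next let $p=\lceil\tau/\lambda\rceil$, let $\phi_1,\ldots,\phi_p$ be orthonormal with disjoint supports, and put
$$
X=p^{-1/2}\sum_{j=1}^p\xi_j\phi_j ,
$$
where the $\xi_j$ are independent, and are all $N(r,\tau)$ or all $N(-r,\tau)$. Both models belong to $\mathcal G(\lambda,\tau)$, and their means are $2r$ apart. Given the times, the record depends on at most $m$ of the $\xi_j$.

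Take $r=\eta\tau^{1/2}/m$ and apply Lemma A2 with $K=m$ and $f$ the $N(0,\tau)$ density. Let the outlying curves have the same form as $X$, with $\omega\sim\nu_\pm$ and the $\xi_j$ drawn independently from $p_\omega$. The two contaminated records have the same distribution, so $b_m\ge\eta\tau^{1/2}/m$.

Finally take $r=\eta(\tau/m)^{1/2}$. The two joint distributions of $m$ scores are within total variation distance $\eta$. Contaminating the scores selected by the times gives $\bar b_m\ge\eta(\tau/m)^{1/2}$. $\square$

*Derivation of (4).* Let $c=E\|X-\mu\|^{-1}$, and contaminate the process by a point mass at $z$, where $\|z-\mu\|\ge\eta/(2c)$. If the resulting median $y$ differs from $z$, its estimating equation (Gervini, 2008, equation (2)) gives $\|E\{(X-y)/\|X-y\|\}\|=\eta$. This expectation vanishes at $y=\mu$, so its norm is at most $2c\|y-\mu\|$. In either case $\|y-\mu\|\ge\eta/(2c)$. With $\tau_0=\sum_j\lambda_j$, concavity of the logarithm gives
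$$
c^2\le E\|X-\mu\|^{-2}=\int_0^\infty\prod_j(1+2u\lambda_j)^{-1/2}du\le\int_0^\infty(1+2u\lambda_1)^{-\tau_0/(2\lambda_1)}du=\frac1{\tau_0-2\lambda_1}.
$$

*Proof of Theorem 3.* (i) Take the constant centres $\pm r$, with $r=\arcsin(\eta)/(mI^{1/2})$. Let an outlying subject have a trajectory distributed as $X-\mu$ and, independently, error density $p_\omega$ with $\omega\sim\nu_\pm$. By Lemma A2 with $K=m$, the two neighbourhoods intersect. The resulting bound holds in both norms.

(ii) Call a functional of $G$ a polynomial of degree $j$ if it is the expectation of a bounded function of $j$ independent draws from $G$. Degrees add under multiplication. The proof has three steps.

*Step 1: a bounded polynomial with nearly optimal slope.* By truncating and standardizing $-f'/f$, choose a bounded function $\gamma$ with $\int\gamma f=0$ and $\int\gamma^2f=1$, for which $J=-\int\gamma f'$ is as close to $I^{1/2}$ as desired. Let $G_r$ be the distribution of $\gamma(e+r)$. Its mean is $\bar y_r=Jr+o(r)$, and $G_r\to G_0$ in total variation as $r\to0$.

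For an arbitrary $G$ and positive integers $L$ and $k$, put
$$
V=\{(1+U)/2\}^L,\qquad g=V1,\qquad A=\|g\|_G^2,\qquad
\psi(G)=4(1-A)\operatorname{Im}\langle g,U^kg\rangle_G .
$$
Then $0\le A\le1$ and $|\psi|\le4A(1-A)\le1$. The operator $V^*V$ is a linear combination of the $U^j$ with $|j|\le L$, and $\langle1,U^{-j}1\rangle_G$ is the conjugate of $\chi_j(G)$. Hence $\psi$ is a polynomial of degree $k+2L$.

A fixed vector $g_0$ of $U$ makes $(1+d)g_0$ constant, so it is a multiple of $w$. At $G_0$ the vector $w$ is fixed, by (A3), and the projection of $1$ on it is $w/2$. The spectral theorem shows that $g\to w/2$ in $L^2(G_0)$ as $L\to\infty$.

Given $\delta\in(0,1)$, fix $L$ so that $\|g-w/2\|_G<\delta$ at $G=G_0$. This remains true at $G=G_r$ for small $|r|$, because the squared norm depends continuously on finitely many integrals of bounded functions. From now on $G=G_r$, $|r|$ is sufficiently small given $\delta$ and $L$, and the constants in $O(\cdot)$ are absolute.

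Let $a_j=\langle w,U^jw\rangle_G$. Then
$$
a_0=2+O(\delta),\qquad A=1/2+O(\delta),\qquad\langle g,U^kg\rangle_G=a_k/4+O(\delta).
$$
By (A3), $\|V^*w-w\|_G\le L|\bar y_r|\le\delta$. Therefore, uniformly in $j$,
$$
\langle w,U^j1\rangle_G=\langle w,U^jg\rangle_G+O(\delta)=a_j/2+O(\delta).
$$
Using (A3) again,
$$
a_{j+1}=a_j+2\mathrm i\bar y_r\langle w,U^j1\rangle_G=e^{\mathrm i\bar y_r}a_j+O(\delta|\bar y_r|).
$$
Iterating, we find that
$$
\psi(G_r)=\sin(k\bar y_r)+O(\delta)\qquad\text{whenever }k|\bar y_r|\le2. \tag{A9}
$$

*Step 2: separation of two shifts.* Fix $\beta\in(\arcsin\eta,\pi/2)$ and take $k=\lfloor\beta/(Jr)\rfloor$, so that $k\bar y_{\pm r}\to\pm\beta$ as $r\downarrow0$. By (A9), we can choose $\delta$, then $L$, and then $r_0>0$ so that $\psi(G_r)-\psi(G_{-r})>2\eta$ for $0<r\le r_0$. For $m>2L$, the degree of $\psi$ is at most $m$ when
$$
r\ge r_m=\beta/\{J(m-2L)\}.
$$

For $r>r_0$, choose $z$ with $\operatorname{pr}(e+r_0>z)>\operatorname{pr}(e-r_0>z)$. Use the score $\pm1$ according as the proportion of observations above $z$ exceeds the average of these two probabilities or not. Its expectations under $f_{\pm r}^{\otimes m}$ tend to $\pm1$ as $m\to\infty$, uniformly in $r>r_0$.

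Thus, for large $m$ and every $r\ge r_m$, there is a bounded function $\Lambda$ on $\mathbb R^m$ with two properties. Its expectation lies in $[-1,1]$ for any independent and identically distributed observations, and its expectations under $f_r^{\otimes m}$ and $f_{-r}^{\otimes m}$ differ by more than $2\eta$.

*Step 3: construction of the estimator.* Let $m$ be large, let $H$ lie in the neighbourhoods of the models with centres $\mu$ and $\mu'$, and put $\rho=(\mu-\mu')/2$. Suppose that $\|\rho\|_\infty>r_m$. After exchanging $\mu$ and $\mu'$ if necessary, some $r>r_m$ lies in the essential range of $\rho$.

Apply $\Lambda$ to the residuals $x_j-\{\mu(t_j)+\mu'(t_j)\}/2$, conditionally on $|\rho(t_j)-r|<u$ for all $j$. This event has the same positive probability for every subject. Given the event and the subject, the residuals are independent and identically distributed. Since both mixtures equal $H$, the conditional expectations of $\Lambda$ under the two central models differ by at most $2\eta$. As $u\downarrow0$, the residual densities under these models converge in $L^1$ to $f_{\pm r}$, which contradicts Step 2.

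Any two centres compatible with $H$ therefore differ by at most $2r_m$ almost everywhere. The midpoint of the essential supremum and the essential infimum of this family of functions is within $r_m$ of each of them, in both norms. Hence $\limsup m\,b_m(\varepsilon)\le\beta/J$. Let $\beta\downarrow\arcsin\eta$ and $J\to I^{1/2}$. $\square$

*Proof of Theorem 4.* The constant curves in the proof of Theorem 2, now observed with errors, give the lower bound $\eta\lambda^{1/2}$.

Next take $K=\min\{m,\lceil(8m\log n)^{1/2}\rceil\}$ and $r=\eta/K$, and let $X$ be identically $r$ or identically $-r$. By Lemma A2, there are contaminated distributions of the two records within $4mn^{-4}\le4n^{-3}$ in $L^1$. The corresponding samples are within total variation distance $2n^{-2}\le2/9$. Every estimator therefore has risk at least $7r/9$ under one of them, and this completes the lower bound.

For the upper bound, put
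$$
k=\min\{m,\lceil(\log n)/9\rceil\},\qquad a=\lambda^{1/2}+(km)^{-1/2},\qquad N=\lceil n^{1/2}\rceil .
$$
Let $\mathcal V$ be a $1/2$-net, with at most $5^N$ elements, of the unit sphere in the space of step functions on $N$ equal intervals. For each $v\in\mathcal V$ we estimate $\langle\mu,v\rangle$ by comparing the points of a grid in $[-1,1]$ that has mesh at most $a$ and $O(n)$ points.

Given $X$, the block averages of $v(t_j)x_j$ are independent and identically distributed, with mean $\langle X,v\rangle$ and variance at most $W_v^2/l$. Here $W_v^2=1+\int v^2X^2$ and $E(W_v^2)\le3$.

Consider grid points $z<z'$ for which $r=(z'-z)/2\ge84a/(1-2\varepsilon)$. Subtract $(z+z')/2$ from the block averages, multiply by $u_k/r$, and average $\kappa_k$ over the $n$ records. Declare $z'$ the winner if the result is positive, and $z$ otherwise.

Suppose that $|\langle\mu,v\rangle-z'|\le a$. Then (A6) holds with $q=r/(ku_k)\ge r$ and
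$$
S=2\{|\langle X,v\rangle-z'|+W_v/(km)^{1/2}\},\qquad E(S)\le6a .
$$
By (A2), and since $|\psi_k|\le1$ for outlying subjects, the expected score under $H$ is at least
$$
(1-\varepsilon)(1-42a/r)-\varepsilon\ge(1-2\varepsilon)/2 .
$$
The case $|\langle\mu,v\rangle-z|\le a$ is symmetric. Since $\kappa_k^2\le9^{k-1}\le n^{1/4}$, Hoeffding's inequality shows that the grid point nearest $\langle\mu,v\rangle$ loses a given comparison with probability at most $\exp\{-(1-2\varepsilon)^2n^{3/4}/8\}$. There are $O(n5^N)$ such comparisons, so with probability at least $1-C/n$ none of them is lost.

Let $\hat z_v$ be a grid point that loses no comparison, or zero if there is none. On the event just described, $|\hat z_v-\langle\mu,v\rangle|\le Ca$ for every $v\in\mathcal V$. Let $\hat\mu$ minimize $\max_{v\in\mathcal V}|\langle\hat\mu,v\rangle-\hat z_v|$ over step functions bounded by 1.

The projection $\mu_N$ of $\mu$ on the step functions is one of the candidates. On the same event, therefore,
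$$
\|\hat\mu-\mu_N\|\le2\max_{v\in\mathcal V}|\langle\hat\mu-\mu_N,v\rangle|\le4Ca .
$$
Finally, $\|\mu-\mu_N\|\le n^{-\alpha/2}\le(m\log n)^{-1/2}=O(a)$, the loss never exceeds 2, and $1/n\le a$. The risk is thus $O(a)$, which is the stated order. $\square$

## REFERENCES

BARAN, M. (1992). Bernstein type theorems for compact sets in $\mathbb R^n$. *J. Approx. Theory* **69**, 156–66.

BEALS, R., BUHRMAN, H., CLEVE, R., MOSCA, M. & DE WOLF, R. (2001). Quantum lower bounds by polynomials. *J. Assoc. Comp. Mach.* **48**, 778–97.

BORWEIN, P. & ERDÉLYI, T. (1995). *Polynomials and Polynomial Inequalities*. New York: Springer.

CHEN, M., GAO, C. & REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46**, 1932–60.

GERVINI, D. (2008). Robust functional estimation using the median and spherical principal components. *Biometrika* **95**, 587–600.

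HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

KALOGRIDIS, I., NAGY, S. & CAVAZZUTTI, M. (2026). Robust multidimensional location estimation from discretely sampled functional data. arXiv:2611.36467.

KALOGRIDIS, I. & VAN AELST, S. (2023). Robust optimal estimation of location from discretely sampled functional data. *Scand. J. Statist.* **50**, 411–51.

KOTEKAL, S. & GAO, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

KOTHARI, R. & O'DONNELL, R. (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. In *Proc. ACM–SIAM Symp. Discrete Algorithms*, pp. 1186–215.

LAI, K. A., RAO, A. B. & VEMPALA, S. (2016). Agnostic estimation of mean and covariance. In *Proc. 57th IEEE Symp. Foundations of Computer Science*, pp. 665–74.

QIAO, M. & VALIANT, G. (2018). Learning discrete distributions from untrusted batches. In *Proc. 9th Innovations in Theoretical Computer Science Conf.*, article 47.

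SHAO, L. & YAO, F. (2023). Robust functional data analysis for discretely observed data. arXiv:2305.16236.

TIAN, K., KONG, W. & VALIANT, G. (2017). Learning populations of parameters. In *Advances in Neural Information Processing Systems* **30**.

VINAYAK, R. K., KONG, W., VALIANT, G. & KAKADE, S. (2019). Maximum likelihood estimation for learning populations of parameters. In *Proc. 36th Int. Conf. Machine Learning*, pp. 6448–57.
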